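\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tdim}{tdim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{An exact square-root barrier for terminal dimensionality reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a subset of a Hilbert space. An embedding of $X$ with error $\eps$ is a map $f$ with
\[
(1-\eps)\|x-y\|^2\le\|f(x)-f(y)\|^2\le(1+\eps)\|x-y\|^2
\]
for all $x,y\in X$. It is \emph{terminal} if $y$ may be any point of the space. Narayanan and Nelson showed that the Johnson-Lindenstrauss bound $O(\eps^{-2}\log|X|)$ on the target dimension also holds for terminal embeddings. We ask whether the terminal guarantee comes for free on each individual set, and find that it does not. Every set that embeds into $\BR^k$ with error $\theta$ has a terminal embedding into $\BR^{k+1}$ with error $\sqrt\theta$, and this threshold is exact. For all $0<\eps<\sqrt\theta<1$, some set has a finite-dimensional embedding with error $\theta$ but no finite-dimensional terminal embedding with error $\eps$. For sets of bounded spread, we show that going below the threshold costs a factor of $\theta/\eps^2$ in the dimension, up to logarithmic factors.
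\end{abstract}

\section{Introduction}

\emph{Dimensionality reduction} replaces a set of vectors by a copy with fewer coordinates and nearly the same distances. Throughout, $\|\cdot\|$ is the Euclidean or Hilbert norm. A map $f$ has \emph{error $\eps\in(0,1)$} on a pair $x,y$ if
\begin{equation}\label{eq:error}
(1-\eps)\|x-y\|^2\le\|f(x)-f(y)\|^2\le(1+\eps)\|x-y\|^2 .
\end{equation}
Up to rescaling $f$, error $\eps$ is the same as distortion $\sqrt{(1+\eps)/(1-\eps)}$. The starting point of the subject is the Johnson-Lindenstrauss (JL) lemma.

\begin{lemma}[\cite{JL84}]
Every set $X\subset\BR^d$ of $n>1$ points has a map into $\BR^m$, with $m=O(\eps^{-2}\log n)$, that has error $\eps$ on all pairs in $X$.
\end{lemma}

This bound is optimal in the worst case unless $\eps$ is very small \cite{LN17}; see \cite{Jain26} for the remaining range.

Elkin, Filtser and Neiman \cite{EFN17} introduced \emph{terminal embeddings}. These are defined on the whole space, and must preserve the distance from each \emph{terminal} $x\in X$ to each \emph{query} $y$ in that space. They showed that an embedding of $X$ into $\BR^k$ with distortion $D$ yields a terminal embedding into $\BR^{k+1}$ with distortion $\sqrt{8D^2+2}$. Mahabadi, Makarychev, Makarychev and Razenshteyn \cite{MMMR18} showed that error $\theta$ yields terminal error $O(\sqrt\theta)$, which gives terminal dimension $O(\eps^{-4}\log n)$. Narayanan and Nelson \cite{NN19} improved this to $O(\eps^{-2}\log n)$, and Chiclana, Iwen and Roach \cite{CIR24} replaced $\log n$ by the squared Gaussian width of the unit chords of $X$.

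These bounds match the ones that random projections give for ordinary embeddings. A particular set, however, may have a much better embedding than a random projection provides. We therefore compare the two kinds of embedding on the same set.

\begin{defn}
Let $X$ be a nonempty subset of a Hilbert space $H$. Let $\dim_\eps(X)$ be the least $m$ for which some $f:X\to\BR^m$ satisfies \eqref{eq:error} for all $x,y\in X$. Let $\tdim_\eps(X)$ be the least $m$ for which some $f:H\to\BR^m$ satisfies \eqref{eq:error} for all $x\in X$ and $y\in H$. Either quantity is $\infty$ if there is no such $m$.
\end{defn}

\begin{center}
\emph{For which $\theta$ and $\eps$ does a bound on $\dim_\theta(X)$ imply a bound on $\tdim_\eps(X)$?}
\end{center}

To our knowledge this question has not been considered. The square-root loss in \cite{MMMR18} is known to be necessary when a \emph{prescribed map} must be extended. But the example showing this is a badly embedded subset of the line, for which one can simply choose another map. The theorem of \cite{NN19} also removes the loss by a good choice of map. One might expect that a good choice always exists, at least if more dimensions are allowed. Our first two theorems show otherwise. The answer to the question is: exactly when $\eps\ge\sqrt\theta$.

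\begin{theorem}\label{thm:upper}
For every $\theta\in(0,1)$ and every $X$, we have $\tdim_{\sqrt\theta}(X)\le\dim_\theta(X)+1$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\theta\in(0,1)$, let $q\ge2$ be an integer, and let $\eps=\frac{\sqrt q-1}{\sqrt q+1}\sqrt\theta$. There is a set $X\subset\ell_2$ with
\[
\dim_\theta(X)\le 3q\qquad\text{and}\qquad\tdim_\eps(X)=\infty .
\]
Moreover, for every $m$ there are $d$ and a finite $X'\subset\BR^d$ with $\dim_\theta(X')\le3q$ and $\tdim_\eps(X')>m$.
\end{theorem}

In terms of distortion, Theorem~\ref{thm:upper} turns $D$ into $\sqrt{D^2+\sqrt{D^4-1}}$ using one extra coordinate. This is less than $\sqrt2D$, and it sharpens the bounds of both \cite{EFN17} and \cite{MMMR18}. Taking $q$ large in Theorem~\ref{thm:lower} shows that this function is optimal for every $D>1$, even if the given map may be discarded and any finite number of coordinates may be used. Taking $q=2$ shows that for every $\eps\le1/36$ there are finite sets with $\dim_\eps\le6$ and $\tdim_\eps$ arbitrarily large.

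These sets have many scales. The \emph{spread} of a finite set is the ratio of its largest distance to its smallest nonzero distance. For bounded spread, going below the threshold has a finite cost, which we determine up to logarithmic factors.

\begin{theorem}\label{thm:spread}
There are absolute constants $c,C>0$ such that the following hold for $\theta\in(0,1/2]$.
\begin{enumerate}
\item If $\eps\le\sqrt\theta$, and $X$ has spread $\Delta$ and $\dim_\theta(X)\le k$, then
$\tdim_\eps(X)\le C\,\frac{\theta k}{\eps^2}\,\Delta^2\log^3(\Delta/\theta)$.
\item If $\eps\le c\sqrt\theta$ and $k\ge C\log(1/\eps)$, then some $X$ of spread at most $2$ has $\dim_\theta(X)\le k$ and
$\tdim_\eps(X)\ge c\,\frac{\theta k}{\eps^2}$.
\end{enumerate}
\end{theorem}

Thus for constant spread, the largest possible ratio $\tdim_\eps(X)/\dim_\eps(X)$ is $1/\eps$ up to logarithmic factors. Combining \cite{NN19} with a volume bound on $|X|$ gives only $O(1/\eps^2)$.

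\begin{remark}
The proof of Theorem~\ref{thm:lower} uses compactness, and gives no bound on $|X'|$ in terms of $m$. We do not claim that the dependence on $\Delta$ in Theorem~\ref{thm:spread} is optimal. Theorem~\ref{thm:lower} shows that some dependence is necessary.
\end{remark}

\subsection{Overview of approach}

As in \cite{MMMR18,NN19}, we prove Theorem~\ref{thm:upper} by placing one query at a time, using convex duality. Those works preserve the distance to the nearest terminal exactly. We instead treat all terminals alike, as in the usual proof of Kirszbraun's theorem. The dual problem then involves only the means and variances of two distributions on $X$, and can be analyzed without loss.

Theorem~\ref{thm:lower} starts from a small configuration. Take $\alpha$ just below $\sqrt\theta$, and consider the $2q$ unit vectors
\[
\big(\sqrt{1-\alpha^2}\,e_i,\ \pm\alpha v_i\big),\qquad i=1,\dots,q,
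\]
where the $v_i$ are unit vectors. We think of them as the ends of $q$ sticks. The directions $v_i$ affect the squared distances among these points only by a factor $1\pm\alpha^2$. An ordinary embedding can therefore ignore the directions. Now suppose that all the sticks are parallel to a unit vector $v$. The query $(0,v)$ is at squared distance $2(1-\alpha)$ from one end of each stick and $2(1+\alpha)$ from the other. A terminal embedding with error noticeably below $\alpha$ must then keep the sticks partly aligned. Suppose we can force it to choose the image of each stick without knowing the directions of the others. Then the Borsuk-Ulam theorem shows that no finite dimension suffices. This use of topology is related to its use for sign-rank in \cite{HHM23}.

To force these independent choices we adapt the recent solution of the Lang-Plaut problem \cite{OpenAI26}. That work attaches displacements to periodic colored strips in the plane, at infinitely many scales. It uses a lexicographically extremal derivative to find a place where the image of each displacement is nearly constant along its strip. Our multiscale construction and Section~\ref{sec:rigid} are a version of this idea with $q$ directions, and we give the proofs in full. The set in \cite{OpenAI26} has no finite-dimensional bi-Lipschitz embedding at all, so it does not separate $\dim$ from $\tdim$. In our set, the different directions carry different sticks, which keeps the set embeddable. The obstruction appears only through queries.

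For Theorem~\ref{thm:spread}, we show that if $X$ has a low-dimensional embedding, linear or not, then its Gaussian width becomes small after a low-dimensional subspace is projected out. We keep that subspace and project its complement at random. The resulting matrix satisfies the convex hull condition of \cite{NN19}.

\section{Preliminaries}

Theorem~\ref{thm:lower} relies on Rademacher's theorem, that a Lipschitz map from an open subset of $\BR^q$ to $\BR^m$ is differentiable almost everywhere, and on the following.

\begin{theorem}[Borsuk-Ulam; see \cite{Mat03}]\label{thm:BU}
For every continuous $\Psi:S^n\to\BR^n$ there is a point $v\in S^n$ with $\Psi(v)=\Psi(-v)$.
\end{theorem}

The remaining tools are needed only for Theorem~\ref{thm:spread}.

\begin{theorem}[{\cite[Lemma 3.2 of the arXiv version]{NN19}}]\label{thm:NN}
Let $X\subset\BR^d$ be finite, and let $T=\{(x-y)/\|x-y\|:x\neq y\in X\}$. Suppose $\Pi\in\BR^{m\times d}$ has \emph{$\delta$-convex hull distortion} for $T$, meaning that $\big|\|\Pi z\|-\|z\|\big|<\delta$ for all $z\in\conv(T)$. If $\delta$ is below an absolute constant, then $\tdim_{O(\delta)}(X)\le m+1$.
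\end{theorem}

The \emph{Gaussian width} of a bounded set $S\subset\BR^d$ is $w(S)=\BE\sup_{z\in S}\langle g,z\rangle$, where $g$ is a standard Gaussian vector.

\begin{theorem}[see \cite{BLM13,Ver18}]\label{thm:gauss}\leavevmode
\begin{enumerate}
\item[(a)] (Slepian) If centered Gaussian vectors $\xi,\zeta$ satisfy $\BE\xi_i^2=\BE\zeta_i^2$ and $\BE\xi_i\xi_j\ge\BE\zeta_i\zeta_j$ for all $i,j$, then $\BP(\max_i\xi_i\le t)\ge\BP(\max_i\zeta_i\le t)$ for all $t$.
\item[(b)] (Sudakov-Fernique) If matrices $P,M$ satisfy $\|Pz\|\le\|Mz\|$ for all $z$, then $w(PS)\le w(MS)$.
\item[(c)] If $\varphi:\BR^d\to\BR$ is $1$-Lipschitz, then $\mathrm{Var}\,\varphi(g)\le1$, and $\BP(\varphi(g)\le\BE\varphi(g)-t)\le e^{-t^2/2}$ for $t\ge0$.
\item[(d)] If $S=-S$ and $G\in\BR^{l\times d}$ has independent $N(0,1/l)$ entries, then $\BE\sup_{z\in S}\big|\|Gz\|-\|z\|\big|=O(w(S)/\sqrt l)$.
\end{enumerate}
\end{theorem}

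\begin{theorem}[Garnaev-Gluskin \cite{GG84}]\label{thm:GG}
There is a constant $c_0>0$ such that, for $1\le l<n$, every subspace of $\BR^n$ of codimension at most $l$ contains a vector $\lambda\ne0$ with
$\|\lambda\|^2\ge c_0\min\{1,\log(en/l)/l\}\,\|\lambda\|_1^2$.
\end{theorem}

\section{Construction of the Terminal Embedding}

In this section, put
\[
\eps=\sqrt\theta,\qquad L=\frac{1+\eps^2}{1-\eps^2},\qquad a=(1-\eps)L,\qquad b=(1+\eps)L,\qquad
\kappa=\frac{ab}{b-a}=\frac{1+\eps^2}{2\eps}.
\]
Then $a\le1\le L\le b$, $\kappa\ge1$, and $\kappa(L-1)=\eps L$.

\begin{lemma}\label{lem:onepoint}
Suppose $f:X\to\BR^k$ satisfies $\|x-y\|^2\le\|f(x)-f(y)\|^2\le L\|x-y\|^2$ on $X$. Then for every $u\in H$ there are $p\in\BR^k$ and $t\ge0$ such that
\[
a\|u-x\|^2\le\|p-f(x)\|^2+t\le b\|u-x\|^2\qquad\text{for all }x\in X.
\]
\end{lemma}

\begin{proof}
Each $x$ confines $(p,t)$ to a compact set, so we may assume that $X$ is finite. The set
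\[
\mathcal S=\big\{(\|p-f(x)\|^2+t)_{x\in X}:\ p\in\BR^k,\ t\ge0\big\}\subset\BR^X
\]
is closed, since it is the image of a proper map. It is convex, since it is an affine image of $\{(p,r):r\ge\|p\|^2\}$. Suppose it misses the box $\prod_x[a\|u-x\|^2,b\|u-x\|^2]$. Then some linear functional $\lambda\neq0$ has infimum on $\mathcal S$ strictly larger than its maximum on the box.

Letting $t\to\infty$ shows that $\sum_x\lambda_x\ge0$. After scaling, the positive and negative parts of $\lambda$ are therefore $\mu$ and $s\nu$, where $\mu,\nu$ are probability distributions on $X$ and $0\le s\le1$. Thus
\begin{equation}\label{eq:sep}
\inf_p\Big(\BE_\mu\|p-f(x)\|^2-s\,\BE_\nu\|p-f(x)\|^2\Big)>b\,\BE_\mu\|u-x\|^2-as\,\BE_\nu\|u-x\|^2 .
\end{equation}
Let $V_\mu=\BE_\mu\|x-\BE_\mu x\|^2$, define $V_\nu$ in the same way, and let $M=\|\BE_\mu x-\BE_\nu x\|^2$. Let $V'_\mu,V'_\nu,M'$ be the same quantities with $f(x)$ in place of $x$.

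For $A>B\ge0$, completing the square gives
\[
\min_p\big(A\|p-y\|^2-B\|p-y'\|^2\big)=-\frac{AB}{A-B}\|y-y'\|^2 .
\]
Hence, with $\kappa_s=abs/(b-as)$, the right side of \eqref{eq:sep} is at least $bV_\mu-asV_\nu-\kappa_sM$. The left side is at most $V'_\mu-sV'_\nu-\kappa_sM'$. For $s<1$ this holds because $a\le1\le b$ implies $\kappa_s\le s/(1-s)$. For $s=1$ it holds because the infimum is $-\infty$ unless $M'=0$. So
\begin{equation}\label{eq:contra}
V'_\mu-sV'_\nu+\kappa_s(M-M')>bV_\mu-asV_\nu .
\end{equation}

A variance is half the expected squared distance between two independent samples. Therefore $E_\mu:=V'_\mu-V_\mu$ lies in $[0,(L-1)V_\mu]$, and $E_\nu:=V'_\nu-V_\nu$ lies in $[0,(L-1)V_\nu]$. The expected squared distance between independent samples from $\mu$ and $\nu$ is $V_\mu+V_\nu+M$, and $f$ does not decrease it. Therefore $M-M'\le E_\mu+E_\nu$. Since $0\le\kappa_s\le s\kappa\le\kappa$, the left side of \eqref{eq:contra} is at most
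\begin{align*}
V_\mu+(\kappa+1)E_\mu-sV_\nu+s(\kappa-1)E_\nu
&\le\big(L+\kappa(L-1)\big)V_\mu-s\big(L-\kappa(L-1)\big)V_\nu\\
&=bV_\mu-asV_\nu .
\end{align*}
This contradicts \eqref{eq:contra}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Divide an embedding with error $\theta$ by $\sqrt{1-\theta}$ to obtain $f$ as in Lemma~\ref{lem:onepoint}. Send $x\in X$ to $(f(x),0)/\sqrt L$. Send $u\notin X$ to $(p,\sqrt t)/\sqrt L$, with $p,t$ from the lemma. Every squared distance to a terminal is multiplied by a factor in $[a/L,b/L]=[1-\eps,1+\eps]$.
\end{proof}

For finite $X$, finding the image of a query is a convex feasibility problem. In the variables $p$ and $r=\|p\|^2+t$, it has $2|X|$ linear constraints and the single quadratic constraint $r\ge\|p\|^2$.

\section{Construction of the Hard Set}

Fix $\theta,q,\eps$ as in Theorem~\ref{thm:lower}. Since $\sqrt\theta<1$, we can choose $0<\alpha<\sqrt\theta$ with
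\begin{equation}\label{eq:alpha}
\eps<\alpha\,\frac{\sqrt q-1}{\sqrt q+\alpha}.
\end{equation}
Put $\beta=\sqrt{1-\alpha^2}$. We work in $H=\BR^q\oplus\BR^q\oplus\ell_2$, and write $H_0$ for the set of its finitely supported vectors.

\subsection{The Set and its Low-Dimensional Embedding}

A \emph{pattern} consists of integers $W_1,\dots,W_q\ge2$ and a finite list $v_0,\dots,v_{N-1}$ of finitely supported unit vectors in $\ell_2$ with rational coordinates. We call $c\in\{0,\dots,N-1\}$ a \emph{color}. For a direction $i\in\{1,\dots,q\}$ and a color $c$, define the periodic union of slabs
\[
S_{i,c}=\big\{z\in\BR^q:\ z_i\in(2cW_i,(2c+1)W_i)+P_i\BZ\big\},\qquad P_i=2NW_i .
\]
The \emph{digits} of the pattern are $0$ and the triples $(i,c,\sigma)$ with $\sigma=\pm1$. The digit $0$ is \emph{allowed} everywhere, and $(i,c,\sigma)$ is allowed on $S_{i,c}$. Set $\phi(0)=0$, $\psi(0)=0$, and define the unit vectors
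\[
\phi(i,c,\sigma)=(0,\ \beta e_i,\ \sigma\alpha v_c)\in H,\qquad
\psi(i,c,\sigma)=(0,\ \beta e_i,\ \sigma\alpha e_i)\in\BR^{3q}.
\]

There are countably many patterns. Assign one to each \emph{level} $j=1,2,\dots$ so that every pattern occurs infinitely often. Let $r_j=\rho^j$, where $\rho>0$ is a small constant chosen below. A \emph{word} $\omega$ is a choice of a digit $\omega_j$ at each level, with only finitely many digits nonzero. Let $U_\omega$ be the open set of all $p\in\BR^q$ such that $\omega_j$ is allowed at $p/r_j$ for every $j$. For $p\in U_\omega$, put
\[
x(p,\omega)=(p,0,0)+\sum_jr_j\phi(\omega_j),\qquad
\tilde x(p,\omega)=(p,0,0)+\sum_jr_j\psi(\omega_j).
\]
Let $X\subset H_0$ be the set of all the points $x(p,\omega)$.

\begin{lemma}\label{lem:embeds}
If $\rho$ is small enough in terms of $\alpha$ and $\theta$, then $\dim_\theta(X)\le3q$.
\end{lemma}

\begin{proof}
We compare $\|x(p,\omega)-x(p',\omega')\|$ with $\|\tilde x(p,\omega)-\tilde x(p',\omega')\|$. They are equal if $\omega=\omega'$. Otherwise let $j$ be the first level at which the words differ, with digits $b\ne b'$. Put $z=p/r_j$ and $z'=p'/r_j$. After division by $r_j$, the two distances are within $2\rho/(1-\rho)$ of $\ell$ and $\tilde\ell$ respectively, where
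\[
\ell^2=\|z-z'\|^2+\|\phi(b)-\phi(b')\|^2,\qquad
\tilde\ell^2=\|z-z'\|^2+\|\psi(b)-\psi(b')\|^2 .
\]
There are three cases.
\begin{itemize}
\item If one digit is $0$, or if the digits differ only in sign, then $\ell=\tilde\ell\ge\alpha$.
\item If the digits have different directions, then $\tilde\ell^2\ge2$ and $|\ell^2-\tilde\ell^2|\le2\alpha^2$.
\item If they have the same direction and different colors, then $\tilde\ell^2\ge\|z-z'\|^2\ge4$ and $|\ell^2-\tilde\ell^2|\le4\alpha^2$.
\end{itemize}
In every case $\ell^2/\tilde\ell^2\in[1-\alpha^2,1+\alpha^2]$ and $\ell,\tilde\ell\ge\alpha\beta$. Recall that $\alpha^2<\theta$. For small $\rho$, the map $x(p,\omega)\mapsto\tilde x(p,\omega)$ is therefore well defined and has distortion at most $\sqrt{(1+\theta)/(1-\theta)}$. A multiple of it has error $\theta$.
\end{proof}

\subsection{Rigidity of Lipschitz Maps}\label{sec:rigid}

We now show that every Lipschitz map on $X$ must, somewhere, choose the image of each stick from the color of that stick alone. The first lemma extends the extremal principle of \cite{OpenAI26} from two columns to $q$.

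\begin{lemma}\label{lem:extreme}
Let $\mathcal D\subset(\BR^m)^q$ be nonempty and compact. Let $\Xi=(\xi_1,\dots,\xi_q)\in\mathcal D$ maximize $(\|\xi_1\|,\dots,\|\xi_q\|)$ in lexicographic order. For every $\tau>0$ there is $\delta(\tau)>0$ with the following property. If $l\le q$, and a $\mathcal D$-valued random variable $Z$ has $\|\BE Z_t-\xi_t\|\le\delta(\tau)$ for all $t\le l$, then $\BE\|Z_t-\xi_t\|\le\tau$ for all $t\le l$.
\end{lemma}

\begin{proof}
Suppose not. The probability measures on $\mathcal D$ form a weakly compact set. So there are $l$ and $Z$ with $\BE Z_t=\xi_t$ for all $t\le l$, and with $\BE\|Z_t-\xi_t\|\ge\tau$ for some $t\le l$. Since $\|Z_1\|\le\|\xi_1\|$, we have $\BE\|Z_1-\xi_1\|^2=\BE\|Z_1\|^2-\|\xi_1\|^2\le0$. Thus $Z_1=\xi_1$ almost surely. Then $\|Z_2\|\le\|\xi_2\|$ almost surely, and repeating the argument gives $Z_t=\xi_t$ for all $t\le l$. This is a contradiction.
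\end{proof}

\begin{lemma}\label{lem:rigid}
Let $f:X\to\BR^m$ be $2$-Lipschitz, let $v_0,\dots,v_{N-1}$ be a list as in the definition of a pattern, and let $\eta>0$. There are vectors $y(i,c,\sigma)\in\BR^m$ with the following property. For every tuple of colors $(c_1,\dots,c_q)$ there are $x\in X$ and $r>0$ such that, for all $i$ and $\sigma$, the point $x+r\phi(i,c_i,\sigma)$ lies in $X$ and
\begin{equation}\label{eq:rigid}
\left\|\frac{f(x+r\phi(i,c_i,\sigma))-f(x)}{r}-y(i,c_i,\sigma)\right\|\le\eta .
\end{equation}
\end{lemma}

\begin{proof}
Each map $F_\omega(p)=f(x(p,\omega))$ is $2$-Lipschitz on $U_\omega$. Let $\mathcal D$ be the closure of the set of all derivatives $DF_\omega(p)$, over all words and all points of differentiability. We view a derivative as its $q$-tuple of columns. Take $\Xi$ and $\delta(\cdot)$ from Lemma~\ref{lem:extreme}.

\emph{Choice of the pattern.} Let $\eta'>0$ be small in terms of $\eta,N,q$ only, as specified below. Put $W_q=2$. For $i=q-1,\dots,1$ in turn, choose an integer $W_i\ge W_{i+1}$ with
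\[
6/W_i\le\delta(\eta'/P_{i+1}).
\]
Then choose a common multiple $R$ of $P_1,\dots,P_q$ with $6/R\le\delta(\eta'/P_1)$, and let $Q=[0,R]^q$.

\emph{Choice of the location.} Choose a word $\omega$ and a point $p_0\in U_\omega$ at which $F_\omega$ is differentiable, with $\|(DF_\omega(p_0)-\Xi)z\|\le1/2$ for all $z\in Q$. Consider a level $j$, beyond the support of $\omega$, that carries the chosen pattern. Put $r=r_j$, and take $p_1\in rR\,\BZ^q$ with $p_0\in p_1+rQ$. We may take $j$ so large that $p_1+rQ\subset U_\omega$ and, by differentiability at $p_0$,
\[
\|F_\omega(p_1+rz)-F_\omega(p_1)-r\,\Xi z\|\le r\qquad\text{for all }z\in Q.
\]
The slabs are invariant under translation by $p_1/r$. So for each digit $b$ of level $j$, and each $z\in Q$ at which $b$ is allowed, we may define
\[
G_b(z)=\frac{f\big(x(p_1+rz,\omega)+r\phi(b)\big)-F_\omega(p_1)}{r}-\Xi z .
\]
The map $G_b$ is Lipschitz, and $\|G_b\|\le3$. Inserting $b$ at level $j$ of $\omega$ gives another word, so $DG_b+\Xi\in\mathcal D$ almost everywhere on the domain of $G_b$.

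\emph{Small derivatives along slabs.} Fix $i$, $c$, and $b\in\{0,(i,c,1),(i,c,-1)\}$. Let $z$ be uniform in $Q\cap S_{i,c}$. This set is a union of boxes with side $W_i$ in direction $i$ and side $R\ge W_i$ in the other directions. Integrating along coordinate lines gives
\[
\|\BE\,\partial_tG_b(z)\|\le6/R\quad\text{for }t\ne i,\qquad
\|\BE\,\partial_tG_b(z)\|\le6/W_i\quad\text{for all }t.
\]
Apply Lemma~\ref{lem:extreme} to $Z=DG_b(z)+\Xi$. The first bound, with $l=i-1$, gives $\BE\|\partial_tG_b(z)\|\le\eta'/P_1$ for $t<i$. If $i<q$, the second bound, with $l=q$, gives $\BE\|\partial_tG_b(z)\|\le\eta'/P_{i+1}$ for $t>i$. Since $P_1\ge\dots\ge P_q$, we obtain
\begin{equation}\label{eq:energy}
P_t\,\BE\|\partial_tG_b(z)\|\le\eta'\qquad\text{for all }t\ne i .
\end{equation}

\emph{Choice of a grid.} Tile $Q$ by cells with sides $P_1,\dots,P_q$, and pick one cell uniformly at random. Its $t$th side contains one interval of each color $c$. Pick $z_{t,c}$ uniformly in that interval, independently for all $t$ and $c$. For a tuple $\mathbf c$ of colors, put $z(\mathbf c)=(z_{1,c_1},\dots,z_{q,c_q})$.

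Suppose that $\mathbf c$ and $\mathbf c'$ differ only in coordinate $t$. Let $i\ne t$ and $b\in\{0,(i,c_i,1),(i,c_i,-1)\}$. The quantity
\begin{equation}\label{eq:step}
\|G_b(z(\mathbf c))-G_b(z(\mathbf c'))\|
\end{equation}
is at most the integral of $\|\partial_tG_b\|$ over the segment through $z(\mathbf c)$ that crosses the cell in direction $t$. A uniform point of this random segment is uniform in $Q\cap\bigcap_{s\ne t}S_{s,c_s}$. That set makes up a $(2N)^{-(q-2)}$ fraction of $Q\cap S_{i,c_i}$. By \eqref{eq:energy}, the expectation of \eqref{eq:step} is at most $(2N)^{q-2}\eta'$.

The number of choices of $\mathbf c,\mathbf c',i,b$ depends only on $N$ and $q$. We take $\eta'$ so small that the sum of all the quantities \eqref{eq:step} has expectation at most $\eta$, and we fix an outcome in which this sum is at most $\eta$. Define
\[
y(i,c,\sigma)=\big(G_{(i,c,\sigma)}-G_0\big)\big(z(c,\dots,c)\big).
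\]
Given $\mathbf c$, let $x=x(p_1+rz(\mathbf c),\omega)$. The difference quotient in \eqref{eq:rigid} equals $(G_{(i,c_i,\sigma)}-G_0)(z(\mathbf c))$. We can pass from $\mathbf c$ to $(c_i,\dots,c_i)$ by changing the coordinates other than the $i$th one at a time. The triangle inequality along this path uses each term \eqref{eq:step} at most once, and gives \eqref{eq:rigid}.
\end{proof}

\subsection{Completion of the Lower Bound}

\begin{lemma}\label{lem:none}
There is no $m$ for which some $f:H_0\to\BR^m$ satisfies \eqref{eq:error} for all $x\in X$ and $y\in H_0$.
\end{lemma}

\begin{proof}
Suppose that $f$ is such a map. It is $2$-Lipschitz on $X$. Let $n=q(m+1)$, and regard $S^n$ as the unit sphere in the first $n+1$ coordinates of $\ell_2$. Fix $\eta\in(0,1)$. Choose rational points $v_0,\dots,v_{N-1}\in S^n$ whose open $\eta$-balls cover $S^n$, and a continuous partition of unity $(\chi_c)$ subordinate to these balls. Take the vectors $y(i,c,\sigma)$ from Lemma~\ref{lem:rigid}, and put
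\[
o(i,c)=y(i,c,1)-y(i,c,-1),\qquad s(i,c)=\|y(i,c,1)\|^2-\|y(i,c,-1)\|^2 .
\]
By \eqref{eq:error} and \eqref{eq:rigid}, we have $\|y(i,c,\sigma)\|\le3$ and $\|o(i,c)\|\le2\alpha\sqrt{1+\eps}+2\eta$. Define
\[
\Psi(v)=\Big(\sum_c\chi_c(v)\,\big(o(i,c),s(i,c)\big)\Big)_{i=1}^q\in\BR^n .
\]
By Theorem~\ref{thm:BU}, there is $v\in S^n$ with $\Psi(v)=\Psi(-v)$.

Independently for each $i$, choose a uniform sign $\sigma_i$, and then choose a color $c_i$, taking the value $c$ with probability $\chi_c(\sigma_iv)$. Then $\|\sigma_iv_{c_i}-v\|<\eta$ always. The equality $\Psi(v)=\Psi(-v)$ says that
\begin{equation}\label{eq:meanzero}
\BE\,\sigma_io(i,c_i)=0\qquad\text{and}\qquad\BE\,\sigma_is(i,c_i)=0\qquad\text{for every }i.
\end{equation}

For each outcome, take $x$ and $r$ from Lemma~\ref{lem:rigid}, and consider the query $u=x+r(0,0,v)\in H_0$. The vector $u'=(f(u)-f(x))/r$ has norm at most $\sqrt{1+\eps}$. The squared distances from $u$ to the two terminals $x+r\phi(i,c_i,\pm\sigma_i)$ are $r^2(2\mp2\alpha+O(\eta))$. Here and below the implied constants are absolute. Hence \eqref{eq:error} and \eqref{eq:rigid} give, for every $i$,
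\begin{align*}
2\langle u',\sigma_io(i,c_i)\rangle-\sigma_is(i,c_i)
&=\|u'-y(i,c_i,-\sigma_i)\|^2-\|u'-y(i,c_i,\sigma_i)\|^2\\
&\ge(1-\eps)(2+2\alpha)-(1+\eps)(2-2\alpha)-O(\eta)\\
&=4(\alpha-\eps)-O(\eta).
\end{align*}
The vector $u'$ depends on the outcome, but not on $i$. Averaging over $i$ and applying Cauchy-Schwarz, we get
\[
2\sqrt{1+\eps}\,\Big\|\frac1q\sum_i\sigma_io(i,c_i)\Big\|-\frac1q\sum_i\sigma_is(i,c_i)\ge4(\alpha-\eps)-O(\eta).
\]
Now take expectations. By \eqref{eq:meanzero} and independence, the second term has mean zero, and the norm has mean at most $(2\alpha\sqrt{1+\eps}+2\eta)/\sqrt q$. Since $\eta$ was arbitrary,
\[
\frac{(1+\eps)\alpha}{\sqrt q}\ge\alpha-\eps,\qquad\text{that is,}\qquad
\eps\ge\alpha\,\frac{\sqrt q-1}{\sqrt q+\alpha}.
\]
This contradicts \eqref{eq:alpha}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The first statement follows from Lemmas~\ref{lem:embeds} and~\ref{lem:none}. For the second, fix $m$ and note that $0\in X$. The maps $f:H_0\to\BR^m$ with $\|f(u)\|\le2\|u\|$ for all $u$ form a compact space in the product topology. Each constraint \eqref{eq:error}, with $x\in X$ and $y\in H_0$, defines a closed subset. By Lemma~\ref{lem:none}, some finite family of these constraints has no solution in this space.

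Let $X'$ consist of $0$ and the terminals in this family. Choose $d$ so that all the points in the family lie in $\BR^d$. Suppose $X'$ had a terminal embedding $\BR^d\to\BR^m$ with error $\eps$. Translated to fix $0$ and extended by zero outside $\BR^d$, it would be a solution. So $\tdim_\eps(X')>m$, while $\dim_\theta(X')\le\dim_\theta(X)\le3q$.
\end{proof}

\section{Sets of Bounded Spread}

\subsection{From a Nonlinear Embedding to Convex Hull Distortion}

Let $X$ be as in the first part of Theorem~\ref{thm:spread}, and let $f:X\to\BR^k$ have error $\theta$. Translate and scale so that $X$ has diameter $1$, $0\in X$, and $f(0)=0$. The distances from a query to $X$ depend only on its projection to the span of $X$ and its distance from that span. So we may take the ambient space to be some $\BR^d$. A volume comparison in $\BR^k$ gives $|X|\le(5\Delta)^k$. Polarization gives
\[
|\langle f(x),f(x')\rangle-\langle x,x'\rangle|\le\gamma:=3\theta/2\qquad\text{for all }x,x'\in X.
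\]
Put $K=\conv(X\cup-X)$, $J=\lceil\log_2(1/\theta)\rceil$, and $h=C_1k\log(\Delta/\theta)$, where $C_1$ is a large absolute constant.

\begin{lemma}\label{lem:smallball}
There is a function $\varphi:\BR^d\to[0,\infty)$ with $\BE\varphi(g)^2\le3h$ such that $\langle u,z\rangle\le6\sqrt{\gamma h}+\varphi(u)\|z\|$ for all $u\in\BR^d$ and $z\in K$.
\end{lemma}

\begin{proof}
List the pairs $\pm(x,f(x))$ as $(x_i,y_i)$, for $1\le i\le2|X|$. Take independent standard Gaussians $g\in\BR^d$, $g'\in\BR^k$ and $g_0,g_1,\ldots\in\BR$. Put
\[
\xi_i=\langle g,x_i\rangle+\sqrt\gamma\,g_0,\qquad
\zeta_i=\langle g',y_i\rangle+\sqrt{\gamma+\|x_i\|^2-\|y_i\|^2}\;g_i .
\]
These satisfy the hypotheses of Theorem~\ref{thm:gauss}(a). With probability at least $\frac12(\sqrt\gamma/3)^k\ge2e^{-h}$, all coordinates of $g'$ lie in $[-\sqrt\gamma,\sqrt\gamma]$ and $g_i\le\sqrt{2h}$ for $1\le i\le2|X|$. In that event $\max_i\zeta_i\le4\sqrt{\gamma h}$. Therefore $\BP(\max_i\xi_i\le4\sqrt{\gamma h})\ge2e^{-h}$. Since $\BP(g_0<-\sqrt{2h})\le e^{-h}$, the set
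\[
\mathcal C=\{u:\ \langle u,z\rangle\le6\sqrt{\gamma h}\text{ for all }z\in K\}
\]
has Gaussian measure at least $e^{-h}$. Let $\varphi$ be the distance to $\mathcal C$, so that the claimed inequality holds. Theorem~\ref{thm:gauss}(c) gives $\BE\varphi(g)\le\sqrt{2h}$, and hence $\BE\varphi(g)^2\le2h+1\le3h$.
\end{proof}

The next proof uses two classical tools: the approximation of the linear Hermite projection from Pisier's $K$-convexity estimate, and the determinant maximization of Lewis. See \cite{Pis89} for both.

\begin{lemma}\label{lem:subspace}
There is an orthogonal projection $P$ with $\dim\ker P=O(h)$ and $w(PK)=O(J\sqrt{\theta h})$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the set of matrices $\BE[z(g)g^{\mathsf T}]$, over all measurable $z:\BR^d\to K$. It is convex. It is compact, because these functions form a weakly compact subset of $L_2$. It is invariant under right multiplication by orthogonal matrices, and hence by all contractions. Also, $w(MK)=\max_{A\in\mathcal A}\tr(MA)$ for every square matrix $M$. We first show that
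\begin{equation}\label{eq:trace}
\tr A\le O(\sqrt h)\big(\|A\|_F+J\sqrt\theta\big)\qquad\text{for all }A\in\mathcal A,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

Bernstein's inequality gives $|p'(0)|\le2J\max_{[-1/2,1/2]}|p|$ for polynomials $p$ of degree at most $J$. By the Hahn-Banach theorem, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2J$, with $\int p\,d\nu=p'(0)$ for all such $p$. Let $A=\BE[z(g)g^{\mathsf T}]$, and define
\[
U_tz(u)=\BE\,z\big(tu+\sqrt{1-t^2}\,g\big),\qquad\tilde z=\int U_tz\,d\nu(t).
\]
Then $\tilde z$ takes values in $2JK$. The operator $U_t$ multiplies the Hermite component of degree $j$ by $t^j$. So $\tilde z(g)$ equals $Ag$ plus components of degree greater than $J$, whose total $L_2$ norm is at most $2J\cdot2^{-J-1}\le J\theta$. Lemma~\ref{lem:smallball} and Cauchy-Schwarz now give
\[
\tr A=\BE\langle g,\tilde z(g)\rangle\le12J\sqrt{\gamma h}+\sqrt{3h}\,\big(\|A\|_F+J\theta\big),
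\]
which proves \eqref{eq:trace}.

Let $\tau=J\sqrt{\theta/h}$, and let $A\in\mathcal A$ maximize $\det(\tau I+A)=\sum_j\tau^{d-j}\tr(\wedge^jA)$. A trace is at most the sum of the singular values. So replacing $A$ by $(AA^{\mathsf T})^{1/2}\in\mathcal A$ decreases no term, and we may take $A$ positive semidefinite. Put $M=\tau(\tau I+A)^{-1}$ and $s=\tr(I-M)$. Then $0\preceq M\preceq I$ and $AM=\tau(I-M)$.

First-order optimality gives $\tr(MA')\le\tr(MA)$ for all $A'\in\mathcal A$, so $w(MK)\le\tau s$. The matrix $AM$ belongs to $\mathcal A$, and has trace $\tau s$ and Frobenius norm at most $\tau\sqrt s$. By \eqref{eq:trace}, $s=O(\sqrt{hs}+h)$, and hence $s=O(h)$.

Let $P$ project onto the eigenspaces of $M$ with eigenvalue at least $1/2$. Then $\dim\ker P\le2s$, and $\|Pz\|\le2\|Mz\|$ for all $z$. By Theorem~\ref{thm:gauss}(b), $w(PK)\le2\tau s=O(J\sqrt{\theta h})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread}, part 1]
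Let $G\in\BR^{l\times d}$ have independent $N(0,1/l)$ entries, and define $\Pi z=(z-Pz,GPz)\in\ker P\oplus\BR^l$. Then $\big|\|\Pi z\|-\|z\|\big|\le\big|\|GPz\|-\|Pz\|\big|$. The convex hull of the unit chords of $X$ lies in $2\Delta K$. By Theorem~\ref{thm:gauss}(d), some choice of $G$ gives $\Pi$ convex hull distortion $O(\Delta J\sqrt{\theta h/l})$. Take $l$ to be a large constant times $\Delta^2J^2\theta h/\eps^2$, and apply Theorem~\ref{thm:NN}. Since $\theta/\eps^2\ge1$, the dimension $l+O(h)+1$ is within the stated bound.
\end{proof}

\subsection{A Matching Example}

\begin{proof}[Proof of Theorem~\ref{thm:spread}, part 2]
Choose $n=e^{\Omega(k)}$ unit vectors $z_i\in\BR^k$ with pairwise distances at least $1$. Let $X$ consist of the points $x_i=(z_i,\sqrt{\theta/2}\,e_i)\in\BR^k\oplus\BR^n$. For $i\ne j$ we have $\|x_i-x_j\|^2=\|z_i-z_j\|^2+\theta$. So $X$ has spread at most $2$, and the map $x_i\mapsto z_i$ has error $\theta$.

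Let $f$ be a terminal embedding into $\BR^m$ with error $\eps$. The conditions
\[
\sum_i\lambda_i=0,\qquad\sum_i\lambda_if(x_i)=0,\qquad\sum_i\lambda_i\|f(x_i)\|^2=0
\]
define a subspace of $\BR^n$ of codimension at most $l=m+2$. If $\lambda\neq0$ lies in this subspace, then $\sum_i\lambda_i\|f(u)-f(x_i)\|^2=0$ for every query $u$. The query $u=(0,\lambda/\|\lambda\|)$ satisfies
\[
\|u-x_i\|^2=2+\theta/2-\sqrt{2\theta}\,\lambda_i/\|\lambda\|\le4 .
\]
Multiplying by $\lambda_i$, summing, and using \eqref{eq:error}, we obtain $\sqrt{2\theta}\,\|\lambda\|\le4\eps\|\lambda\|_1$.

If $l\le\sqrt n$, then Theorem~\ref{thm:GG} gives $8\eps^2/\theta\ge c_0\min\{1,\Omega(k)/l\}$. For $\eps\le c\sqrt\theta$ with $c$ small, this forces $l=\Omega(\theta k/\eps^2)$. Otherwise $l>\sqrt n=e^{\Omega(k)}$, and the same bound holds because $k\ge C\log(1/\eps)$. In both cases $m\ge l/3=\Omega(\theta k/\eps^2)$.
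\end{proof}

\begin{thebibliography}{MMMR18}

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[CIR24]{CIR24} R.~Chiclana, M.~A. Iwen, and M.~P. Roach. On outer bi-Lipschitz extensions of linear Johnson-Lindenstrauss embeddings of subsets of $\BR^N$. arXiv:2403.03969, 2024.

\bibitem[EFN17]{EFN17} M.~Elkin, A.~Filtser, and O.~Neiman. Terminal embeddings. \emph{Theoretical Computer Science}, 697:1--36, 2017.

\bibitem[GG84]{GG84} A.~Garnaev and E.~Gluskin. On widths of the Euclidean ball. \emph{Soviet Mathematics Doklady}, 30:200--204, 1984.

\bibitem[HHM23]{HHM23} H.~Hatami, K.~Hosseini, and X.~Meng. A Borsuk-Ulam lower bound for sign-rank and its applications. In \emph{STOC}, 2023.

\bibitem[Jai26]{Jain26} V.~Jain. The sharp dimension bound in the Johnson-Lindenstrauss lemma. arXiv:2608.13782, 2026.

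\bibitem[JL84]{JL84} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics}, 26:189--206, 1984.

\bibitem[LN17]{LN17} K.~G. Larsen and J.~Nelson. Optimality of the Johnson-Lindenstrauss lemma. In \emph{FOCS}, 2017.

\bibitem[Mat03]{Mat03} J.~Matou\v{s}ek. \emph{Using the Borsuk-Ulam Theorem}. Springer, 2003.

\bibitem[MMMR18]{MMMR18} S.~Mahabadi, K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. In \emph{STOC}, 2018. arXiv:1811.03591.

\bibitem[NN19]{NN19} S.~Narayanan and J.~Nelson. Optimal terminal dimensionality reduction in Euclidean space. In \emph{STOC}, 2019. arXiv:1810.09250.

\bibitem[Ope26]{OpenAI26} OpenAI. A doubling Hilbert subset with no finite-dimensional bi-Lipschitz embedding. Preprint, September 2026. \url{https://github.com/openai/math}.

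\bibitem[Pis89]{Pis89} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
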